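# A Polynomial-Time Approximation Scheme for Robust Ranking and Selection with Independent Normal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how to select the alternative with the best worst-case mean among $k$ alternatives with $m$ input scenarios each, using $T$ simulation replications. The Bayes-optimal allocation solves a Bellman equation whose state space is exponential in $km$. We assume independent normal priors and independent normal outputs with known variances. For every fixed $\varepsilon>0$, we give a randomized policy whose probability of correct selection is within an additive $\varepsilon$ of the Bellman optimum and whose running time is polynomial in $k$, $m$, $T$ and the input length. The policy never exceeds the budget, and $k$, $m$ and $T$ are arbitrary. The dependence on $\varepsilon$ is far too large for practical use.

**Keywords:** Simulation optimization, Ranking and selection, Input uncertainty, Stochastic control, Approximation scheme.

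## 1. Introduction

Simulation is often the only way to compare designs of a complex system, and its replications are expensive. Ranking and selection (R&S) procedures decide how to spend them. Well-known fixed-budget procedures include optimal computing budget allocation (Chen et al., 2000), the knowledge gradient (Frazier et al., 2008), and the policy of Peng et al. (2018), who cast Bayesian R&S as a stochastic control problem.

When the input distribution is uncertain, robust R&S judges each alternative by its worst mean over a finite set of scenarios (Fan et al., 2020). Gao et al. (2017) derived a static allocation rule for this problem. Li, Wan and Hong (2025) determined how few scenarios a consistent procedure can sample infinitely often, and Li, Nguyen and Jun (2026) proved frequentist error bounds. Our starting point is Xiao and Wei (2023). They write down the Bellman equation of robust R&S, set it aside because of its dimension, and study a one-step-ahead approximation as the budget tends to infinity. None of these results compares a policy with the Bellman optimum at a given finite budget.

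Such comparisons are known for simpler models. With one scenario and expected reward as the objective, constant-factor approximations are available (Goel et al., 2009; Guha & Munagala, 2013). The closest work is Fu et al. (2018), who give approximation schemes for problems in which each item is probed once. They build on block-adaptive policies (Bhalgat et al., 2011), which Li and Yuan (2013) combined with Poisson approximation, and we borrow both ideas. We know of no published approximation scheme for robust R&S.

In this work, we give a polynomial-time additive approximation scheme for the model of Xiao and Wei, with independent normal priors and known variances. Both $k$ and $m$ may grow, and this is the main difficulty. A single alternative is then already a control problem with exponentially many states. It may be competitive with probability only about $1/k$, so it has to be approximated with small *relative* error. Moreover, its sampling can be spread over $\log T$ cost scales, and the errors at these scales must not accumulate.

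Section 2 states the model and the main theorem. Section 3 shows that a near-optimal policy needs only a bounded amount of communication between alternatives. Section 4 replaces each alternative by a model of polynomial size. Section 5 combines the two results into a procedure, and Section 6 concludes.

## 2. Problem Formulation

Alternative $i\in\{1,\dots,k\}$ has mean $\mu_{i,d}$ in scenario $d\in\{1,\dots,m\}$. The best alternative maximizes $\min_d\mu_{i,d}$.

**Assumption 1.** Under the prior, the $\mu_{i,d}$ are independent and normal, with known means and known positive variances.

**Assumption 2.** Given the means, all replications are independent. A replication of $(i,d)$ costs one unit and has law $N(\mu_{i,d},\sigma_{i,d}^2)$, with $\sigma_{i,d}^2>0$ known.

A policy adaptively allocates at most $T$ replications and then selects an alternative. Its probability of correct selection (PCS) is averaged over the prior. Let $V^*(T)$ be the largest PCS of any policy, which is the value of the Bellman equation. The parameters are rational, and $N$ is an upper bound on $kmT$ and on the input length.

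**Theorem 1.** *For every $\varepsilon>0$ there are a constant $C(\varepsilon)$ and a randomized policy with the following property. On every instance satisfying Assumptions 1 and 2, it runs in time $N^{C(\varepsilon)}$, uses at most $T$ replications, and has*
$$\mathrm{PCS}\ge V^*(T)-\varepsilon .$$

**Remark.** Xiao and Wei fix the selection rule and optimize a lower bound on the PCS. Our benchmark is the exact PCS, optimized over both allocation and selection.

We begin with two reductions. The first lets us trade a little budget for a little PCS.

**Lemma 1.** *For $0<\varepsilon\le 1/2$, we have $V^*(\lceil(1-\varepsilon^{14})T\rceil)\ge V^*(T)-40\varepsilon$.*

*Proof:* We may assume $\varepsilon^{14}T\ge1$. Run an optimal policy that requests exactly $T$ replications, and answer some requests without simulation, by three rules.

1. Mark each alternative with probability $\varepsilon$. Replace a marked alternative by an independent copy from its prior.
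2. Once an alternative has had $\lceil\varepsilon^2T\rceil$ requests, mark each of its scenarios with probability $\varepsilon^3$. From then on, replace a marked scenario by an independent copy from its posterior.
3. Once a pair $(i,d)$ has had $g=\lceil\varepsilon^4T\rceil$ requests, draw its next $\lceil\varepsilon^{10}g\rceil$ answers from their predictive law.

Given the first $g$ answers, the mutual information between a mean and the next $\lceil\varepsilon^{10}g\rceil$ replications is at most $\varepsilon^{10}$. Rule 3 applies to at most $\varepsilon^{-4}$ pairs. By Pinsker's inequality, we may treat its answers as genuine at a loss of $\varepsilon$.

Under rules 1 and 2, the answers and the substituted means have the true joint law, independently of the marks. Rule 1 changes the best alternative only if the true or the substituted best is marked, which costs $2\varepsilon$. Rule 2 changes a worst-case mean only if its true or substituted worst scenario is marked. It applies to at most $\varepsilon^{-2}$ alternatives, so it also costs $2\varepsilon$.

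If some pair receives $2g$ requests, rule 3 saves $\varepsilon^{14}T$ replications. Otherwise, one of two cases holds. At least $T/2$ requests lie in blocks of size at most $2\varepsilon^2T$, each saved by rule 1 with probability $\varepsilon$. Or at least $T/2$ lie in blocks of size at most $4\varepsilon^4T$, each saved by rule 2 with probability $\varepsilon^3$. By Chebyshev's inequality, at least $\varepsilon^3T/4$ replications are saved outside probability $32\varepsilon$. ∎

Given thresholds $\theta_1<\dots<\theta_L$, the *level* of a pair is $y_{i,d}=\#\{\ell:\theta_\ell\le\mu_{i,d}\}$. The level of an alternative is $v_i=\min_d y_{i,d}$. A policy *wins* if the level of its selection exceeds all other levels.

**Lemma 2.** *For $0<\varepsilon\le1/2$, one can compute thresholds, with $L$ bounded in terms of $\varepsilon$, such that $\sum_iP(v_i\ge1)\le K:=\log(2/\varepsilon)$ and every policy satisfies $P(\mathrm{win})\le \mathrm{PCS}\le P(\mathrm{win})+2\varepsilon$.*

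*Proof:* By bisection, choose $\theta_1$ so that all $v_i$ vanish with probability between $\varepsilon/2$ and $\varepsilon$. Independence gives the bound $K$. Add at most $2K^2/\varepsilon$ thresholds so that $\sum_iP(v_i=\ell)\le\varepsilon/K$ for each $\ell\ge1$. Two alternatives then share a positive level with probability at most $\varepsilon/2$. Outside these two events, winning and selecting correctly coincide. ∎

Distances between laws are in total variation. We use three standard facts.

**(F1) Poisson approximation** (Le Cam, 1960). Suppose each step of a process produces at most one of finitely many marks $f$, with conditional probabilities $a_f$. Up to an error $O(E\sum_{\text{steps}}(\sum_fa_f)^2)$, the marks can be read from independent unit Poisson processes $\Pi_f$, by inspecting the next interval of length $a_f$. The total length inspected is the *clock* of $f$. Changing a Poisson mean by $\delta$ changes its law by at most $\delta$. So does reading $\Pi_f$ *with lag* $\delta$, that is, after shifting it right by $\delta$.

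**(F2) The Garsia–Neveu inequality** (Dellacherie & Meyer, 1982, Ch. VI). If $A$ is predictable and increasing from zero, and $E[A_\infty-A_t\mid\mathcal F_t]\le E[Z\mid\mathcal F_t]$ for all $t$, then $EA_\infty^2\le4EZ^2$. Hence the martingale part of a supermartingale $X$ has variance $O(E\sup_tX_t^2)$. This is $O(\eta EX_0)$ if $0\le X\le\eta$.

**(F3) Adaptive sums.** Let finitely many independent finite-horizon processes $F_j\le1/\theta$, starting at zero, be advanced in any adaptive order. Put $S=\sum_j\sup_\tau E[F_j(\tau)+\theta F_j(\tau)^2]$, with suprema over stopping times. Then $E\exp(\theta\sum_jF_j)\le e^{\theta S}$ at every stopping time. In particular, $\sum_jF_j$ ever exceeds $S+u/\theta$ with probability at most $e^{-u}$. Indeed, the product of the Snell envelopes of the $e^{\theta F_j}$ is a supermartingale, and $e^y\le1+y+y^2$ for $y\le1$.

## 3. Policies with Bounded Communication

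An *experiment* is a finite random table with a hidden label. The label lies in a fixed finite set that contains a null label $0$. A *query* reads the next entry of a chosen row at unit cost. The *mass* of an experiment is the posterior probability that its label is not null. A *requester* is any randomized adaptive rule that asks for at most $T$ queries.

Call a family of experiments *concise* if for every $\varepsilon$ there is a $b$ with the following property. For each member, each $T$ and each requester, there are an *operator*, who alone queries the experiment, and a *translator*, who alone hears and answers the requests, such that:

- they exchange at most $b$ bits;
- the joint law of requests, answers and label is within $\varepsilon$ of the true law;
- with probability at least $1-\varepsilon$, the cost exceeds the number of requests by at most $\varepsilon T$.

The translator does not see the requester's private randomness. The second property therefore also holds jointly with that randomness.

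For several independent experiments, a *$b$-protocol* gives each its own operator and runs for at most $b$ rounds. In each round a coordinator broadcasts one of $b$ symbols. Each operator then queries its experiment, using only its own data and the broadcasts, and either stays silent or replies with one of $b$ symbols. The coordinator learns only how often each symbol was sent. The run fails if there are more than $b$ replies.

**Theorem 2.** *Fix $K$ and a concise family that is closed under conditioning on queried entries. For every $\varepsilon$ there is a $b$ with the following property. Take any number of independent members of total mass at most $K$, and a requester that finally points to one of them. Then there is a $b$-protocol whose coordinator answers the requests and points to one experiment or to none (label $0$), such that:*

- *the joint law of the requests, the answers, the multiset of non-null labels and the label pointed to is within $\varepsilon$ of the true law;*
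- *with probability at least $1-\varepsilon$, the cost exceeds the number of requests by at most $\varepsilon T$.*

*Proof:* It suffices to obtain errors $O(\varepsilon)$, with constants depending on $K$ and the label set.

*Step 1: a gap in the masses.* Let $A=\lceil\varepsilon^{-3}\rceil$. Choose $\varepsilon^6=\eta_0>\eta_1>\dots>\eta_A$, each term sufficiently small in terms of its predecessor. Assign each request to the running maximum of the mass of the experiment it addresses. By pigeonhole, there are consecutive terms $\eta'<\eta$ such that $[\eta',\eta)$ receives $O(\varepsilon^3T)$ requests in expectation and the initial masses in $[\eta',\eta)$ sum to $O(\varepsilon^3)$.

Experiments with such initial masses are simulated privately, and their labels are ignored. Those with initial mass at least $\eta$ are *promoted*. The rest are *small*.

*Step 2: screening.* We add bookkeeping that the requester does not see. When the mass of a small experiment first reaches $\eta'$, we screen it with $r$ *rollouts*. A rollout starts from the current history of that experiment. It draws the requester's further queries to it, including the decision to stop, from their conditional law given that experiment's history. It ends early if the mass computed along it reaches $\eta$. Given the table and the history at entry, the rollouts and the requester's actual continuation, stopped in the same way, are independent and identically distributed.

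Let $E_r$ be the event that $\eta$ is reached by the end of the first $r$ rollouts, either by the mass along one rollout or by the mass given all data read. These events increase with $r$. Hence some $r\le1/\varepsilon$ satisfies
$$\sum_iP(\text{experiment $i$ is non-null and has }E_{r+1}\setminus E_r)=O(\varepsilon).\tag{1}$$
The experiment is promoted as soon as $E_r$ occurs, and it is *frozen* if screening ends otherwise. Screening costs $O(\varepsilon^2T)$ in expectation, so it costs at most $\varepsilon T$ outside probability $O(\varepsilon)$.

We also freeze an experiment that is small or under screening just before its $c$-th query, if its mass is then below $\varepsilon c/T$. This *cost rule* freezes an expected total mass $O(\varepsilon)$. It limits the cost before promotion to $\eta T/\varepsilon$ per experiment. When the requester stops, all small experiments are frozen. Requests to frozen experiments are not charged.

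A request to a small experiment, together with any screening it triggers, is a *step*. For each step and for the final freezing, take the conditional expectation of the vector of non-null posterior probabilities frozen at that moment. Let $I$ be the sum of these vectors.

Now follow the posterior vector of each frozen experiment given all data read. Set it to zero if the cost rule applied, or when the actual continuation triggers $E_{r+1}$. By (1), the experiments set to zero have non-null labels with total probability $O(\varepsilon)$. The vectors are supermartingales bounded by $\eta$, with total expected drift $O(\varepsilon)$ and orthogonal martingale parts. By (F2), their final sum differs from $I$ by $O(\varepsilon+\sqrt\eta)$ in mean.

Labels are independent given the data. So by (F1), at cost $O(\varepsilon)$, we may replace the non-null labels of the frozen experiments by independent Poisson counts with mean $I$. We may also report label $0$ whenever the requester points to a frozen experiment.

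*Step 3: promoted experiments.* From here on, $C$ denotes constants that may depend on $\varepsilon$ and $\eta$ but not on $\eta'$. By the maximal inequality, a small experiment of mass $q$ is promoted with probability at most $(r+1)q/\eta$, whatever is requested. So the expected number of promotions is at most $C$.

Treat the experiments one at a time. Conditionally on its history at promotion, replace each by an operator and a translator of accuracy $\varepsilon^2/C$, regarding the rest of the system as the requester. Let the operator also report its rounded cost.

Round the operator's input-output law, including the label. This gives a *type* from a bounded list, such that operators of equal type can be interchanged with error $\varepsilon^2/C$. Altogether, these changes add error $O(\varepsilon)$ and cost $O(\varepsilon T)$. Call the result the *virtual system*.

*Step 4: local strategies.* Each step has a predictable vector $a\in\mathbb R_+^D$. It lists the probabilities of promotion with each type, the expected cost divided by $T$, and the contribution to $I$. The dimension $D$ does not depend on $\eta'$.

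Consider a small experiment of mass $q$, and let $q^*$ be its largest future mass. Its remaining cost is at most $q^*T/\varepsilon$, and $P(q^*\ge u)\le q/u$. Therefore, under any requests,
$$E\sum\|a\|_1\le Cq^{3/4},\qquad E\min(q^*,\eta')^{3/2}\le3q\sqrt{\eta'},\qquad E\Big(\sum\|a\|_1\Big)^2\le Cq\sqrt{\eta'}.\tag{2}$$
The sums run over the remaining steps of this experiment. The last bound follows from the first two and (F2).

Cut the virtual run into *stages*, ending a stage when its vectors add up to norm at least $\delta=\varepsilon/D$. For small $\eta'$, each stage has norm at most $2\delta$. Outside probability $O(\varepsilon)$, the total mass of the small experiments stays below $K/\varepsilon$, and there are fewer than $R$ stages, where $R$ does not depend on $\eta'$. Add empty stages if needed, and let stage $R$ be the final freezing. Put $\rho=\varepsilon/(DR)$.

A *history* consists of everything so far except the private data of the requester and of the promoted operators. Define the *signature* of a history at the start of a stage by backward recursion. It is the set of those pairs
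$$(\text{total vector of the stage rounded to multiples of }\rho,\ \ \text{next signature})$$
that have conditional probability at least $\gamma$. It is empty after stage $R$, or if the small experiments have total mass above $K/\varepsilon$. The number of possible pairs is bounded independently of $\eta'$ and $\gamma$. Choose $\gamma$ so small that, outside probability $O(\varepsilon)$, every realized pair belongs to the current signature.

View a signature as a tree whose edges carry vectors. We claim that, from any history before stage $s$, the small experiments have *local* strategies with the following property. Told any path of the tree one edge at a time, they perform steps whose expected total vector is within $e_s=\rho(2-s/R)$ of each edge's vector, in every coordinate. In stage $R$ they simply freeze, so the claim holds for $s=R$.

For $s<R$, the edges at the root can be treated separately. Fix one, together with its subtree. The achievable arrays of expected vectors form a sum of convex sets, one per experiment. If the claim fails, there is a separating functional $w$, with $\|w\|_1=1$, such that
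$$\langle w,\text{target array}\rangle>\sum_iU_i+e_s .$$
Here $U_i$ is the best value of $w$ that experiment $i$ can achieve alone.

During the virtual stage, let $X_i$ be the current value of $U_i$ plus the value of $w$ already accumulated by experiment $i$. This is a supermartingale. With probability at least $\gamma$ the chosen edge is realized. By induction, $\sum_iX_i$ then ends at or above $\langle w,\text{target array}\rangle-e_{s+1}$, so it has risen by $\rho/R$. But by (2) and (F2), its martingale part has variance at most $C\sqrt{\eta'}$. This is a contradiction for small $\eta'$, and the claim follows.

*Step 5: the protocol.* The coordinator simulates the virtual system privately, except for the promoted operators. After each stage it broadcasts the realized edge, and the real operators execute their local strategies. A real experiment that is promoted replies with its type and a random tag, by which it can later be addressed.

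Fix a path of edges. The real experiments then act independently. One of mass $q$ is promoted, or frozen with a non-null label, with probability at most $Cq$. By (F1), the counts of these events by stage and kind are within $C\eta'$ of independent Poisson variables. By (2), the total of the real predictable vectors has variance at most $C\sqrt{\eta'}$. There are boundedly many paths, so for small $\eta'$ the resulting errors are negligible even after summing over all paths. The Poisson means differ from the virtual stage vectors by $O(\rho DR)=O(\varepsilon)$ in total.

The real promotions therefore supply the Poisson processes of (F1) up to the virtual clocks at the end of the last completed stage. The coordinator reads the virtual promotions from them with lag $2\delta$. It connects each virtual translator to the corresponding real operator, which has the same type. The lag and the unused real promotions cost $O(D\delta)=O(\varepsilon)$. The real frozen labels supply the Poisson counts of Step 2.

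Finally, a step costs at most $\eta T/\varepsilon$. In both systems, the realized cost of the steps is therefore within $\varepsilon T$ of their predictable cost outside probability $O(\varepsilon)$, by Chebyshev's inequality for martingales. This gives the cost bound. The numbers of symbols, rounds and replies are bounded outside probability $O(\varepsilon)$. ∎

**Corollary 1.** *Fix $K$ and $L$. For every $\zeta>0$ there is a $b$ with the following property. If $\sum_iP(v_i\ge1)\le K$ and a policy with budget $T$ wins with probability $w$, then some $b$-protocol over the alternatives wins at cost at most $(1+\zeta)T$ with probability at least $w-\zeta$.*

*Proof:* At an arbitrarily small loss, the policy may be assumed to read quantized replications, so all tables are finite.

First, experiments with one row are concise. The operator reads blocks of $\lfloor\varepsilon T\rfloor+1$ entries, each when its first entry is requested. Define the type of a history backward over the boundedly many blocks. It consists of the rounded posterior of the label and the rounded law of the next type. The operator sends the successive types, and the translator draws each block conditionally on reaching the type sent. Fine enough rounding gives error $\varepsilon$.

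Second, alternatives, whose label is the minimum level of independent rows, are concise. Let $\ell^*$ be the highest level with $P(v\ge\ell^*)\ge\varepsilon$. Call a row null if its level is at least $\ell^*$. The rows have total mass at most $\log(1/\varepsilon)$. Their non-null labels determine $\min(v,\ell^*)$, which equals $v$ outside probability $\varepsilon$. Theorem 2 applied to the rows gives conciseness.

A second application of Theorem 2, to the alternatives, proves the corollary. ∎

## 4. A Polynomial-Size Model of One Alternative

Consider a group of scenarios with minimum level $v$. A *machine* for the group offers a restricted set of sampling operations with known costs. Its state is a function of the results so far and forms a finite acyclic Markov decision process. The state determines the posterior law of a *proxy* level $\tilde v$.

The machine *emulates* the group with error $e$ if $P(\tilde v\ne v)\le eP(v\ge1)$ and some translator, using only the machine, achieves the following for every requester with at most $2T$ requests.

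- (a) The answers have exactly the true law.
- (b) For each $\ell\ge1$, their sub-probability law on $\{v\ge\ell\}$ is within $eP(v\ge1)$ of the true one.
- (c) $E(\text{cost}-\text{requests})^+\le e\,E(\text{requests})$.

This is a sequential comparison of experiments in the spirit of Blackwell (1953). The translator appears only in proofs, so it need not be efficient. The errors of independent groups add, up to constant factors. For (b), condition on the other groups having level at least $\ell$ and regard them as part of the requester.

**Theorem 3.** *Fix $L$ and $e>0$. Under Assumptions 1 and 2, every alternative with $P(v\ge1)\ge N^{-2}$ is emulated with error $e$ by a machine of size $N^{O(1)}$. A randomized algorithm constructs the machine, and its transition laws to inverse-polynomial accuracy, in time $N^{O(1)}$. The exponents depend on $L$ and $e$.*

We fix a small $\varepsilon$ and obtain error $O(\sqrt\varepsilon)$. Constants may depend on $L$, and $o(1)$ refers to $N\to\infty$, uniformly over instances. Since $N$ is only an upper bound, we may take it large. Put $\Lambda=\log N$ and $B=\Lambda^{c_0}$, where $c_0>0$ is small in terms of $L$.

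Discard the levels $\ell$ with $P(v\ge\ell)<\varepsilon P(v\ge1)$, and call the top remaining level $L$ again. Standardize scenario $j$ so that its mean is $U_j\sim N(0,1)$ and its noise variance is $n_j$. Then $y_j\ge\ell$ means $U_j\ge-z_{j\ell}$ for some constant $z_{j\ell}$. After $t$ replications the posterior is $N(X_t,s_t^2)$, where $s_t^2=n/(n+t)$. Also $X_t=\sum_{u\le t}\Delta_u\xi_u$, where $\Delta_u^2=s_{u-1}^2-s_u^2$ and the *innovations* $\xi_u$ are independent standard normals. With $H_j=-\log P(y_j=L)$,
$$\sum_jH_j\le3\Lambda,\qquad \sum_j\log\frac{P(y_j\ge1)}{P(y_j=L)}\le\log\frac1\varepsilon.\tag{3}$$

Call $j$ *major* if $H_j\ge1/B$ and *minor* otherwise. We build a machine for each group and take their product. Each proxy has the form $\min_j\tilde y_j$. By independence, its relative error is $o(1)$ whenever $\sum_jP(\tilde y_j\neq y_j)/P(y_j\ge1)=o(1)$.

**Lemma 3.** *The major scenarios are emulated with error $O(\varepsilon)$ by a machine of polynomial size.*

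*Proof:* There are at most $3\Lambda B$ major scenarios.

*Rounding.* For each of them put $t_0=\lfloor n\Lambda^{-10}\rfloor$ and $t_{u+1}=\lfloor(1+\varepsilon)(t_u+1)\rfloor$, stopping once $t_u\ge n\Lambda^{10}$. This gives $O(\varepsilon^{-1}\log\Lambda)$ independent increments $X_{t_{u+1}}-X_{t_u}$. Round them to multiples of $\Lambda^{-6}$ and truncate them at $\pm\Lambda$. Their sum is within $\Lambda^{-4}$ of $U_j$ outside probability $N^{-10}$. Let $\tilde y_j$ be the level of this sum. By (3) and the normal tail bound, its relative error is $O(\Lambda^{-7/2})$, and these errors sum to $o(1)$.

By drawing innovations conditionally on the rounded increments, a translator obtains an exact copy of each scenario. The copy costs at most $1+\varepsilon$ per replication, and its first $t_0$ replications require no reading.

*The machine.* Group the scenarios into *cells* according to $\max(1,n_j)\in[\nu,2\nu)$, with $\nu$ a power of two. One operation reads the next increment of a scenario. The other *closes* a cell, which means reading all its increments at cost at most $\nu\Lambda^{12}$. A scenario is *open* if it has been read and its cell is not closed. We allow at most $\Lambda/\log\Lambda$ open scenarios.

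Only $O(\Lambda)$ cells can be read within the budget. The state lists the closed cells, their minimum level, and the identity, position and partial sum of each open scenario. It has $O(\Lambda)$ bits.

*Ordinary cells.* The translator closes a cell when the total number $t$ of requests reaches $\nu\Lambda^{13}$. This costs $o(t)$ altogether. A cell is not read until $t>\nu\Lambda^{-10}$, so open scenarios lie in $O(\log\Lambda)$ cells.

At most $3\Lambda/B$ scenarios have $H_j>B$, and we serve these by their own copies. Call a cell *crowded* if it has more than $\Lambda/B$ other scenarios. We also serve all uncrowded cells by their own copies. This opens $O(\Lambda\log\Lambda/B)$ scenarios at a time.

*Crowded cells.* There are at most $3B^2$ of them. Fix one, omitting the scenarios with $H_j>B$, and consider its first $\lceil B^{10}\nu\rceil$ requests. Put $\delta=B^{-14}$ and $g=\lfloor\delta^2\nu\rfloor$. If $g=0$, there are $O(B^{38})$ such requests, and we serve them directly.

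Otherwise, divide the cell into $B^{O(L)}$ classes. Within a class, the $n_j$ agree to a factor $1+\delta^2$, and for each $\ell$ the numbers $\min(z_{j\ell},B)$ agree to within $\delta$. Classes with fewer than $B^{39}$ members are served directly. In a larger class, each answer is built from one innovation of a substitute in that class:

- The first $g$ requests to any member share one common substitute, which is replaced by a fresh one after every $g$ uses.
- A member that receives more than $g$ requests gets a fresh substitute of its own for the rest.

The answers have exactly the true law, and only $B^{O(L)}\le\sqrt\Lambda$ scenarios are opened.

Now condition on the level of the cell being at least $\ell$. This keeps its scenarios independent. Capping $z_{j\ell}$ at $B$ changes the conditional law by at most $\Lambda^2e^{-B^2/2}$. At posterior $(X_t,s_t)$, the next innovation has the law of
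$$\alpha W+\sqrt{1-\alpha^2}\,Z,\qquad \alpha^2=(1+n+t)^{-1}.$$
Here $Z$ is standard normal, and $W$ is an independent standard normal conditioned to exceed $-(z_{j\ell}+X_t)/s_t$.

Use primes for the substitute. During the first $g$ replications, $X_t$ has variance at most $\delta^2$. Afterwards, the coefficients $\Delta$ of a member and of its own substitute agree to a factor $1+O(\delta^2)$. So throughout we have $|X|\le B$ and $|X-X'|=O(\delta B)$, apart from $\Lambda^{O(1)}$ exceptional events. Each of these concerns the innovations of a single scenario, requested or substitute, and has conditional probability at most $2e^{B-B^2/2}$.

Until an exception occurs, we have $1/s_t=O(B^5)$, the two truncation points are $O(B^6)$ and differ by $O(\delta B^6)$, and $\alpha'/\alpha=1+O(\delta^2)$. Quantiles of a truncated normal are 1-Lipschitz in the truncation point. By convexity, each request therefore contributes Kullback–Leibler divergence $O(\delta^2B^{12}/\nu)$. The chain rule and Pinsker's inequality give relative error $O(\delta B^{11})=O(B^{-3})$ in (b). Over all crowded cells this sums to $o(1)$.

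*Finishing a crowded cell.* Suppose more requests arrive. By (3), the cell contains $\lceil B^2\rceil$ scenarios with $P(y_j=0)\ge1/(4B)$. Read each of them up to $2B^6\nu$ replications, which costs $o(B^{10}\nu)$. If some partial sum is below $-z_{j1}-B^{-2}$, estimate the level of the cell as $0$. This is wrong with relative probability $e^{-\Omega(B^2)}$. Otherwise, close the cell and use its proxy.

The second outcome has probability $e^{-\Omega(B)}$. It is independent of whether the cell receives more than $\nu\Lambda^{-10}$ requests before being closed. Its expected cost is therefore $o(1)$ times the expected number of requests.

The translator draws a level from the true posterior given its answers, maximally coupled with the estimate. It then generates all later answers conditionally on that level. This preserves (a). By the preceding bounds, the two levels differ with relative probability $o(1)$ in total. ∎

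The minor scenarios can be far too many to record individually. We will sample them in a fixed pattern and record only the failures found. Those with $P(y_j<L)\le N^{-2}$ get the proxy $L$ and fictitious answers. For each of the others, omitting the index $j$, put
$$z=z_{jL},\quad h=P(y<L),\quad h_\ell=P(y=\ell),\quad h_+=h-h_0,$$
$$\beta=B^{1/1000},\quad x=\beta z^{10},\quad b=\lceil n/x\rceil,\quad \kappa=b/h,\quad t^*=\lceil\max(1,n)x^{20}\rceil.$$
Then $z\to\infty$, $\beta\le x\le\Lambda^6$, $hx^{100}\le1$ and $t^*\le2bx^{21}$. A quantity is *negligible* if it is $O((h/\Lambda)^C)$ for every $C$. We suppress negligible terms, whose sum is smaller than any power of $1/\Lambda$.

Let $o_\ell(t)$ be the posterior odds of level $\ell$ against level $L$. An *alarm* occurs when $\sum_{\ell<L}o_\ell(t)\ge hx^{50}$. Let $\sigma$ be the earlier of the first alarm and $t^*$. Imagine that $y$ is disclosed at time $\sigma$, and set the odds to zero from then on. Define
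$$e_\ell(t)=(1-h)\big(o_\ell(0)-o_\ell(t)\big),\qquad e=\sum_{\ell<L}e_\ell,\qquad g=-\log(1-e).$$
Then $e\le h$, $|e|\le x^{-50}$ and $e\le g\le e+e^2$.

Let $E^L$ denote expectation given $y=L$. For a stopping time $\tau\le\sigma$, put
$$c(\tau)=E^L\tau,\qquad d_\ell(\tau)=E^Le_\ell(\tau)=P(\tau=\sigma,\ y=\ell),\qquad d=\sum_{\ell<L}d_\ell .$$

The *test* $\tau$ samples until $\tau$ and, if $\tau=\sigma$, continues to $t^*$. In that case it *declares* the level of the sample mean, provided that this level is below $L$ and the mean is farther than $x^{-9}$ from every threshold. False declarations have negligible probability. Let $\bar d_\ell(\tau)$ be the probability of declaring $\ell$, and let $\bar d=\sum_\ell\bar d_\ell$.

**Lemma 4.** *Let $w=\min(h,c(\tau)/\kappa)$ and $\phi(\lambda)=\max_\tau\,(d(\tau)-\lambda c(\tau))$. For every $\tau$, the test has expected cost $(1+o(1))c$ given $y=L$, and*
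$$d=O(w),\qquad d-\bar d=O(x^{-8}w),\qquad E^Le(\tau)^2=O(x^{-50}w),\tag{4}$$
$$w\le20x\big(\phi(\lambda)+\lambda c\big)\quad\text{for all }\lambda\ge0,\tag{5}$$
$$d_\ell=(h_\ell/h)\,d+o(h_+)\quad\text{for }1\le\ell<L.\tag{6}$$

*Proof:* For $t<b$ we have $t/n<1/x$. So $|X_t|\le x^{-0.3}$ for all such $t$, outside negligible probability. On that event there is no alarm, and the posterior density is $1+o(1)$ times the prior density on $|u|\le x^{0.1}$. Larger values of $|U|$ are negligible. Hence, for every set $S$,
$$P(\tau\ge b,\ U\in S)=O(\min(1,c/b))\,P(U\in S).$$

Taking $S=(-\infty,-z)$ bounds $d$. For $d-\bar d$, take the points within $2x^{-9}$ of a threshold, which have probability $O(zx^{-9}h)$. The odds are below $hx^{50}$ before $\sigma$, so the event $\tau\ge b$ contributes $O(hx^{50}w)$ to $E^Le^2$. For $t<b$, the normal tail formula gives $|e|=O(h(z|X_t|+z^2t/n))$. The increments of $X$ have variance at most $1/n$, so the event $\tau<b$ contributes $O(hw)$. This proves (4).

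Given $y=L$, an alarm occurs by time $\tau$ with probability $O(d/(hx^{50}))$. Continuing to $t^*$ therefore adds expected cost $O(x^{-29}\kappa d)=o(c)$.

At $t=\lceil4n\rceil$ we have $s_t^2\le1/5$. Uniformly over $U\le-z$, it follows that $(z+X_t)/s_t\le z/2$ with probability $1-o(1)$. The odds then exceed $\sqrt h$, so an alarm has occurred. Since $\lceil4n\rceil\le5x\kappa h$, we get $\phi(\lambda)\ge h/4$ whenever $\lambda\kappa\le1/(20x)$. Otherwise $c/\kappa\le20x\lambda c$. This proves (5).

For $u\in[-z-z^{-1/2},-z]$, the laws of the first $\lceil4n\rceil-1$ replications given $U=u$ are within $o(1)$ of each other. By the last paragraph, these replications determine the event $\tau=\sigma$ up to probability $o(1)$. So $P(\tau=\sigma\mid U=u)$ is constant on this interval up to $o(1)$. The values of $U$ below the interval carry a fraction $o(1)$ of $h$. They also carry a fraction $o(1)$ of $h_+$, because levels $1,\dots,L-1$ occupy an interval adjoining $-z$. This proves (6). ∎

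**Lemma 5.** *The minor scenarios are emulated with error $O(\sqrt\varepsilon)$ by a machine of polynomial size.*

*Proof:* Call the levels $1,\dots,L-1$ *marks*. By (3), $\sum_jh_{j,+}\le\log(1/\varepsilon)$.

*Cells.* For each mark $\ell$, round $h_\ell/h$ down to a power $\rho_\ell$ of $1+1/\log\Lambda$, or to $\rho_\ell=0$ if it is below $\Lambda^{-2}$. A *cell* consists of the scenarios with a given vector $\rho$ and with $\kappa\in[\bar\kappa,2\bar\kappa)$, where $\bar\kappa$ is a power of two. For each $\rho$, all cells with $\bar\kappa>2T\Lambda^{10}$ are merged into the first of them. There are $\Lambda^{1+o(1)}$ cells.

In a cell, let $D(t)$ be the maximum of $\sum_jd_j(\tau_j)$ over randomized stopping times with $\sum_jc_j(\tau_j)\le t$. This function is concave, and
$$D(t)=\sum_j\phi_j(\lambda)+\lambda t\quad\text{for some }0\le\lambda\le D(t)/t.\tag{7}$$

As in index theory (Gittins, 1979), the maximizers can be chosen to increase with $t$. Suppose $\tau$ and $\tau'$ are optimal at prices $\lambda>\lambda'$. Replacing them by $\tau\wedge\tau'$ and $\tau\vee\tau'$ raises the sum of their values by $(\lambda-\lambda')E^L(\tau-\tau')^+$, so $\tau\le\tau'$. At a single price, we randomize between the smallest and the largest optimal times.

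*The machine.* Put $t_u=(1+\varepsilon)^u\bar\kappa/\beta$. *Pass* $u\ge1$ extends all tests in the cell to the maximizers for $t_u$ and reports the declarations. It is aborted if the cumulative cost in the cell would exceed $(1+\varepsilon)t_u$, and we charge that amount.

Let $\tilde y_j$ be the level that the first $t^*$ replications would declare. If they would declare none, let it be the level of the mean of $\lceil\max(1,n)\Lambda^{130}\rceil$ replications. Then $P(\tilde y_j\ne y_j)\le h\Lambda^{-60}$, and every declaration equals $\tilde y_j$. *Closing* a cell declares all its proxies below $L$, at cost at most $\bar\kappa\Lambda^{140}$.

The machine terminates at a declared level $0$, at an aborted pass, or when more than $\varepsilon^{-2}$ marks have been declared. It works in an advancing window of $O(\log\Lambda)$ values of $\bar\kappa$. All cells below the window are closed, and all cells above it are unread. The state records the window, the status of its $\Lambda^{o(1)}$ cells, and the scenario, pass and level of each declared mark. This state is Markov and takes $N^{O(1)}$ values.

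*The schedule and its cost.* Let $t$ be the total number of requests so far, and put $M=(\log\Lambda)^2$. The translator runs pass $u$ of a cell when that cell's own requests exceed $t_{u-1}$. It closes the cell when $t\ge\bar\kappa\Lambda^{150}$, or after the first pass with $D(t_u)\ge M$. By (4), $D(t_0)=O(1/\beta)$. So by concavity, every pass that is run has $D(t_u)\le2M$.

Passes cost at most $(1+\varepsilon)^2$ times the requests, and closings of the first kind cost $o(t)$. A closing of the second kind requires that no level $0$ has been declared in the cell. By (3)–(5) and (7), this has probability at most $e^{-M/2}$. It is independent of whether the cell is started, which takes $t_0$ requests. These closings therefore also have relative expected cost $o(1)$.

*The translator.* It simulates a *virtual* group in which $y_j$ is disclosed at time $\sigma_j$. Later replications of scenario $j$ are drawn from their conditional law. Let $P^+$ denote conditioning on the absence of level $0$, with proxies used on the real side.

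At each request, the translator first advances the machine. It converts the real marks into Poisson processes by (F1), using their $P^+$-probabilities. It then draws its answer from the virtual $P^+$-transition law, reading the virtual marks from those processes with lag $\varepsilon$. It *halts* if the machine terminates, or if it needs a part of a Poisson process that has not been produced.

*Comparing the two sides.* On either side, let $Q$ be the posterior probability that there is no level $0$, and let $G$ be the sum of $g_j$ over a cell. On the real side we condition only on the declarations, and the same formulas give $e_{j\ell}=\bar d_{j\ell}$ until $j$ is declared or closed. We claim that, with $P^+$-probability $1-o(1)$, the following hold on both sides at all times before termination:
$$\text{clock of mark }\ell=\sum_{\text{cells}}\rho_\ell G+o(1),\qquad \log\frac{Q}{Q_0}=\sum_{\text{cells}}\Big(1-\sum_\ell\rho_\ell\Big)G+o(1).\tag{8}$$
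We also claim that
$$\sum_{\text{cells}}\big(G^{\rm virtual}-G^{\rm real}\big)^+=o(1).\tag{9}$$

Under $P^+$, the expected number of scenarios whose level is a mark is bounded. Each contributes $o(1)$ to any sum of the $e_{j\ell}$ or the $g_j$. We may therefore condition on these scenarios and apply (F3) to the others under $E^L$.

To prove (8) on the virtual side, apply (F3) with $F_j=\pm(e_{j\ell}-\rho_\ell g_j)$ and $\theta=\beta^2$. By (4) and (6), $E^LF_j\le o(h_+)+\Lambda^{-2}h$. The bound on the odds gives $E^LF_j^2=O(x^{-50}h_+)$. Hence
$$\sum_je_{j\ell}=\sum_{\text{cells}}\rho_\ell G+o(1).\tag{10}$$

The $P^+$-posterior probability of an undisclosed mark $\ell$ in scenario $j$ is $(1+o(1))o_{j\ell}$. It is a supermartingale bounded by $\beta^{-50}$, and the compensators sum to the clock of $\ell$. By (F2), this clock equals $\sum_je_{j\ell}+o(1)$. Moreover,
$$Q=\prod_j\frac{1+\sum_{1\le\ell<L}o_{j\ell}}{1+\sum_{0\le\ell<L}o_{j\ell}}.$$
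The total odds of the marks are bounded in probability, uniformly in time. So $\log(Q/Q_0)=\sum_jg_j-\sum_j\sum_{\ell\ge1}e_{j\ell}+o(1)$, and (8) follows.

Call an unclosed cell *dormant* if $t<\bar\kappa\Lambda^{-10}$ and *live* otherwise. There are $(\log\Lambda)^{O(L)}$ live cells. After pass $u$ in a live cell, (4), (5) and (7) give $\sum_j(d_j-\bar d_j)=O(M/\beta)$, so
$$G^{\rm real}\ge D(t_u)-O(M/\beta).\tag{11}$$
This also holds before the first pass, with $u=0$. Errors of size $M/\beta$ sum to $o(1)$ over the live cells. With (6), this gives (10), and hence (8), on the real side.

We prove (9) separately for the three kinds of cells.

- **Closed cells.** Here $G^{\rm virtual}\le\sum_jH_j$. The right side equals $G^{\rm real}$ up to proxy errors, whose total is $o(1)$.

- **Live cells.** Take $\lambda$ from (7) at $t_u$. Then $\lambda t^*\le x^{-70}$. Apply (F3) with $F_j(\tau)=g_j(\tau)-(1+1/\beta)\lambda\tau$ and $\theta=\beta^2$. By (4) and (5),
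$$E^L[F_j+\theta F_j^2]\le d-(1+1/\beta)\lambda c+x^{-40}(\phi+\lambda c)\le(1+1/\beta)\phi .$$
So, outside probability $e^{-\beta}$, we have $G^{\rm virtual}\le D(t_u)+3M/\beta$ as long as the cell has had at most $t_u$ requests. Take a union bound over cells and passes, and compare with (11).

- **Dormant cells.** Apply (F3) with $F_j(\tau)=g_j(\tau)-C\tau/\kappa_j$, $\theta=1$ and $C$ a large constant. By (4), $E^Le^{G}\le1+O(\Lambda^{-10})$ at every stopping time during dormancy. Since $e^{-G}$ is a supermartingale, $E^LG^2\le E^L[e^G+e^{-G}-2]=O(\Lambda^{-10})$. So with probability $1-o(1)$, every dormant cell has $G^{\rm virtual}\le\Lambda^{-2}$.

*Consequences under $P^+$.* By (8) and (9), the virtual clocks exceed the real ones by at most $o(1)$, so the lag suffices. They also give
$$\frac{Q^{\rm real}}{Q^{\rm real}_0}\ge e^{-\varepsilon}\,\frac{Q^{\rm virtual}}{Q^{\rm virtual}_0}.\tag{12}$$
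A single test costs $O(\beta^{-60}t_0)$. By Lemma 4 and a Chernoff bound, no pass is aborted with probability $1-o(1)$. The limit on marks is exceeded with probability $O(\varepsilon)$.

For the analysis only, finish the run by closing every real cell and disclosing every virtual level. The final clocks agree up to $o(1)$, so the two sides have the same marks outside probability $O(\varepsilon)$. Thus, given $\tilde v\ge1$, the joint law of the answers and $\tilde v$ is within $O(\varepsilon)$ of the true $P^+$-law.

*Making the answers exact.* For a history $\omega$ of answers and disclosures, let $P(\omega)$ and $P^+(\omega)$ be its true densities. Let $J^+(\omega)$ be the density with which the translator emits $\omega$ without halting, given $\tilde v\ge1$. Add two halting rules: halt before any answer that would violate (12), or that would make $J^+>(1+\sqrt\varepsilon)P^+$.

The preceding bound holds for every requester, including one that stops at the first such excess. So the second rule acts with $P^+$-probability $O(\sqrt\varepsilon)$.

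Let $J$ be the unconditional density of the modified translator. On real histories without level $0$, Bayes' rule gives $dP/dP^+=Q_0^{\rm real}/Q^{\rm real}$. Therefore
$$J(\omega)\le e^{\varepsilon}\frac{Q_0^{\rm virtual}}{Q^{\rm virtual}(\omega)}(1+\sqrt\varepsilon)P^+(\omega)=\Gamma P(\omega),\qquad\Gamma=e^\varepsilon(1+\sqrt\varepsilon).$$

Use this translator with probability $1/\Gamma$, and otherwise halt at once. After halting, draw each answer from the density proportional to $P-J/\Gamma\ge0$, at no cost. By induction on the length of $\omega$, the total density is $P$, which is (a). This changes (b) by $O(\sqrt\varepsilon)$, and the cost bounds above give (c). ∎

*Proof of Theorem 3:* Take the product of the machines of Lemmas 3 and 5. It remains to construct it.

Rounding the increments of $X_t$ to a fine inverse-polynomial grid gives a Markov chain of polynomial size. This chain reproduces $c$ and $d$ to any required inverse-polynomial accuracy. The nested tests of a cell then come from one linear program in occupation measures, which maximizes $\sum_u\sum_jd_j$ subject to the cost constraint of each pass $u$. Since simultaneous maximizers exist, its solution attains every $D(t_u)$ to that accuracy.

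Each rounded increment, and the record of each minor cell, has polynomially many outcomes. Their laws can therefore be estimated by polynomially many draws from the prior model. These draws use no simulation budget. ∎

## 5. The Allocation Procedure and Its Guarantee

Once the alternatives are explicit machines, protocols can be optimized directly.

**Lemma 6.** *Fix $b$ and $\zeta>0$. Given $k$ explicit machines and a payoff in $[0,1]$ that depends only on the broadcasts and the reply counts, a $b$-protocol within $\zeta$ of the best can be found in polynomial time.*

*Proof:* Enumerate the finitely many deterministic coordinators. An operator enters the payoff only through one array, which gives the probability of each reply sequence under each fixed broadcast sequence. This array has bounded dimension.

Augment the machine's state by the past broadcasts and the operator's own replies. The achievable arrays are a linear image of the polytope of occupation measures. Linear programming therefore gives a net of achievable arrays, with their strategies, of accuracy $O(\zeta/k)$ and polynomial size.

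For fixed broadcasts, the law of the total reply counts is the convolution of the operators' laws. Only totals up to $b$ matter, so the convolution also has bounded dimension. Process the operators in order, and keep one partial convolution in each box of a grid of mesh $O(\zeta/k)$. There are $k^{O(1)}$ boxes, and $\ell_1$ errors add under convolution. Choose the best final entry. ∎

---

**Approximation Procedure**

**Input:** The prior parameters, the sampling variances, the budget $T$ and the accuracy $\varepsilon\le1$.

**Initialize:** Set $\varepsilon_1=\varepsilon/100$, $\delta=\varepsilon_1^{14}$ and $T'=\lceil(1-\delta)T\rceil$. Let $\zeta$ be a sufficiently small constant multiple of $\delta$. Compute the levels of Lemma 2 with accuracy $\varepsilon_1$.

**Compress:** Treat alternatives with $P(v_i\ge1)<N^{-2}$ as having level $0$. For the others, build the machines of Theorem 3 with error $\zeta^2/(KL)$, and add the accumulated cost to the state.

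**Optimize:** Append to each protocol a bookkeeping round, which is not executed. In it, each alternative reports its proxy level if positive, whether it was selected, and a Poisson number of *ticks* with mean $\text{cost}/(\zeta^3T')$. The payoff is $1$ if exactly one alternative was selected, it wins on the proxies, and there are at most $(1+3\zeta)\zeta^{-3}$ ticks. Apply Lemma 6, with $b$ from Corollary 1 enlarged to cover this round.

**Simulation:** Run the resulting protocol. If it would exceed $T$ replications, stop and select arbitrarily.

---

*Proof of Theorem 1:* By Lemmas 1 and 2 and Corollary 1, some $b$-protocol wins at cost at most $(1+\zeta)T'$ with probability at least $V^*(T)-42\varepsilon_1-\zeta$. For the analysis, stop it after $2T$ requests.

Replace the alternatives by their machines and translators, one at a time, and give fictitious answers for the discarded ones. By (a) and (b), the joint law of all answers and levels changes by at most
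$$O(\zeta^2/K)\sum_iP(v_i\ge1)+O(1/N)=O(\zeta).$$
By (c) and Markov's inequality, the extra cost exceeds $\zeta T'$ with probability $O(\zeta)$. Each translator can be absorbed into its operator, so the result is a $b$-protocol over the machines.

By Chebyshev's inequality, a run of cost at most $(1+2\zeta)T'$ passes the tick test outside probability $O(\zeta)$. A run of cost above $(1+4\zeta)T'$ passes it with probability $O(\zeta)$. The proxies and the estimated transition laws add error $O(\zeta)$. Hence the protocol found by Lemma 6 wins at cost at most $(1+4\zeta)T'$ with probability at least
$$V^*(T)-42\varepsilon_1-O(\zeta)\ge V^*(T)-\varepsilon .$$

Finally, $4\zeta\le\delta/2$, and every integer up to $(1+\delta/2)T'$ is at most $T$. This is clear if $\delta T<1$, and otherwise $T'\le(1-\delta/2)T$. So none of these winning runs is cut off by the budget. A win is a correct selection, and every step takes time $N^{C(\varepsilon)}$. ∎

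## 6. Conclusions

With independent normal priors and independent normal outputs of known variance, the optimal PCS of robust R&S can be attained to any fixed additive accuracy in time polynomial in $k$, $m$, $T$ and the input length, with no extra budget. Two structural facts make this possible. The alternatives need to exchange only a bounded amount of information, and each can be managed with $O(\log N)$ bits of decision state, however many scenarios it has.

The constant $C(\varepsilon)$ comes from iterated pigeonhole arguments, so the procedure does not replace the one-step-ahead rules used in practice. Obtaining a moderate dependence on $\varepsilon$, a relative guarantee on the error probability, and an extension to unknown variances are left open.
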